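\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\hypersetup{colorlinks=true,linkcolor=black,citecolor=black,urlcolor=blue}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}\newcommand{\Err}{\mathcal{E}}
\title{Maximum Scores and the Minimax Cost of Treatment Feedback in Regression Discontinuity Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A clinical alert is sent when a risk score first reaches a threshold, and the care that follows can change later scores. Hait (2026) showed, for two assessments, that this feedback biases a regression discontinuity (RD) analysis of the maximum score, and gave outer bounds for the effect. In this paper, we allow any number of assessments and any form of feedback. We extend the bias formula and make the bounds sharp for binary outcomes. Our main result then determines how accurately any method can estimate the effect from complete score trajectories. Under a Lipschitz condition, the minimax error is of order $(nf_-)^{-1/3}+\min(\gamma,\theta_n)$, capped at one. Here $f_-$ is the density of the maximum just below the cutoff, $\gamma$ bounds the boundary movement caused by feedback, and $\theta_n$ comes from an optimal stopping problem on the successive record scores. The constants are the same for every score process that meets the condition. For a random walk with about $T$ assessments, $\theta_n$ is of order $\min(T^{1/6}n^{-1/3},n^{-1/4})$ if the length of stay is fixed, and $\min\{(T/n)^{1/3},1\}$ if it is geometric. In the second case, unrestricted feedback divides the effective sample size by $T$, even if it leaves the distribution of the scores unchanged. A finite-sample confidence set that uses two scores per patient attains this rate.
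\end{abstract}

\section{Introduction}
Many hospitals recompute a deterioration score throughout a patient's stay. The first score above a threshold triggers an alert, and a care team responds. Because the rule is a threshold, a regression discontinuity (RD) design can be used to evaluate it. \citet{gallo2024} did so with each patient's highest score as the running variable.

The highest score, however, may be recorded after the team has responded. \citet{hait2026} studied the consequence in a model with two assessments. Feedback moves patients into and out of the group just above the cutoff, so the RD contrast contains a composition term. That paper bounds the term with a sensitivity parameter. It lists sharp bounds, less conservative inference, and longer trajectories as open problems.

Longer trajectories raise a new difficulty. An analyst can avoid feedback by using only the scores up to the alert. But when scores are updated often, most patients who come close to the threshold cross it soon afterward. The few who never cross it are the natural controls. Their counterparts among alerted patients are those whose scores would have risen no further, and feedback hides who they are.

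This suggests that feedback has a cost that no choice of running variable can avoid. In the present study, we ask how large this cost is and which features of the score process determine it.

\section{Literature Review}
Our question connects three bodies of work.

The first concerns bounds when the compared groups differ in composition. \citet{horowitz1995} and \citet{lee2009} derived trimming bounds, and \citet{gerard2020} brought them to RD designs with manipulation. \citet{noack2021} and \citet{semenova2026} give sharp bounds, for instruments and for sample selection, when a limited share of units violates monotonicity. The closest paper is \citet{hait2026}, from which we take the question, the composition formula, and the parameter $\gamma$. Our sharpness proof uses the mixture reasoning of this literature.

The second concerns repeated threshold assignment \citep{cellini2010,hsushen2024}. \citet{ghosh2025} identify the effect of a marginal change in the threshold by adding cutoff contrasts over periods. With two derivatives, their local linear estimator converges at rate $n^{-2/5}$ for a fixed score process. The principle that trajectories identify a cutoff effect despite feedback is theirs, and our benchmark in Section~\ref{sec:bench} is a finite-difference version of it. We ask instead how the best possible accuracy depends on the score process and on the amount of feedback.

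The third concerns optimal estimation. \citet{donoho1994} expressed minimax risk for linear functionals through a modulus of continuity. \citet{armstrong2018} and \citet{imbens2019} developed optimal procedures for static RD designs. We follow their approach of pairing a least favorable function with a linear estimator. In our problem the weights cannot depend on the unobserved untreated future. This constraint leads to a stopping recursion of the kind introduced by \citet{snell1952}. To our knowledge, that link and the resulting rates are new.

\section{Objectives}
The study has four objectives. First, we extend Propositions~1--3 of \citet{hait2026} to any number of assessments and make the sensitivity region sharp for binary outcomes (Propositions~\ref{prop:comp} and~\ref{prop:sharp}). These two steps are elementary. Second, we find the minimax error, up to constants, for every smooth score process, every sample size, and every bound on feedback (Proposition~\ref{prop:main}). This is our main result. Third, we evaluate it in three models of frequent monitoring (Proposition~\ref{prop:closed}). Fourth, we give a finite-sample confidence set that needs no bound on feedback (Proposition~\ref{prop:bench}).

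\section{A repeated-assessment alert model}
Let $Z=(Z_1,\dots,Z_N)$ be the scores a patient would have if no alert were ever sent. The number $N$ may be random, with $E(N)<\infty$. The threshold is zero. Write
\[
M^0=\max_t Z_t,\qquad D=1\{M^0\ge0\}.
\]
The \emph{history} $H$ is $Z$ up to and including its first nonnegative score, or all of $Z$ if there is none. The \emph{recorded trajectory} $S$ is any finite random sequence that equals $Z$ when $D=0$ and begins with $H$ when $D=1$. An alert may therefore change both the values and the number of later scores. The recorded maximum is $M=\max_t S_t$, and $D=1\{M\ge0\}$.

The outcome is $Y=Y(D)$, where the potential outcomes satisfy
\[
E\{Y(1)-Y(0)\mid Z,S\}=\tau .
\]
They are integrable in Proposition~\ref{prop:comp} and lie in $[0,1]$ afterward. The model of \citet{hait2026} is the case $N=2$ with $S=(Z_1,\,Z_2-K1\{Z_1\ge0\})$ for a random shift $K$. We write $x_+=\max(x,0)$ for a number in parentheses or braces, and $E(X;B)=E(X1_B)$.

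\section{Boundary composition and the cost of feedback}
Let $G_h=\{0\le M<h\}$ and $G_h^0=\{0\le M^0<h\}$. All limits in this paragraph are as $h\downarrow0$. Let $f_+$ and $\mu_+$ be the limits of $P(G_h)/h$ and $E(Y\mid G_h)$. Define $f_-$ and $\mu_-$ in the same way from $\{-h\le M<0\}$. The maximum-score contrast is $\Delta_M=\mu_+-\mu_-$. Let $A_+$ and $A_+m_+$ be the limits of $P(G_h\setminus G_h^0)/h$ and $E\{Y(0);G_h\setminus G_h^0\}/h$. Define $A_-$ and $A_-m_-$ in the same way from $G_h^0\setminus G_h$.

The \emph{boundary conditions} are that these quantities exist and are finite, that $f_\pm>0$, and that the density of $M^0$ and the mean $E\{Y(0)\mid M^0=m\}$ are continuous at zero. The last requirement says that the design would be valid without feedback.

\begin{proposition}[Composition with any number of assessments]\label{prop:comp}
Under the boundary conditions, $f_+-f_-=A_+-A_-$ and
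\[
\Delta_M-\tau=\frac{A_+(m_+-\mu_-)-A_-(m_--\mu_-)}{f_+}.
\]
If $M\le M^0$ almost surely, then $A_-=0$. If $M\ge M^0$ almost surely, then $A_+=0$. In either case, $f_+=f_-$ implies $\Delta_M=\tau$.
\end{proposition}
Appendix~\ref{app:comp} contains the proof. Only the maximum has to move in one direction. Individual scores may move both ways.

\subsection{A sharp sensitivity region}
Fix $0\le a\le b\le1$ and write $\lambda=f_-/f_+$. For a candidate effect $t$, put
\[
a_t=\max(a,-t),\qquad b_t=\min(b,1-t),\qquad c_t=(a_t+b_t)/2.
\]

\begin{proposition}[Sharp region]\label{prop:sharp}
Consider binary-outcome models that satisfy the boundary conditions, $a\le E\{Y(0)\mid Z,S\}\le b$, and $(A_++A_-)/f_+\le\gamma<\infty$. Such a model with given limits $(f_\pm,\mu_\pm)$ and with $\tau=t$ exists if and only if $|1-\lambda|\le\gamma$, both $\mu_-$ and $\mu_+-t$ lie in $[a_t,b_t]$, and
\[
\bigl|\mu_+-t-c_t-\lambda(\mu_--c_t)\bigr|\le\gamma(b_t-a_t)/2 .
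\]
Every such $t$ is attained with two assessments.
\end{proposition}
The construction is in Appendix~\ref{app:sharp}. The balanced example of \citet{hait2026} has $\lambda=1$, $\mu_-=0.35$, $\mu_+=0.36$, and $\gamma=0.5$. With $[a,b]=[0,1]$, the outer region of that paper is $[-0.24,0.26]$, and the sharp region is $[-0.192,0.208]$. With $[a,b]=[0.2,0.6]$ the two coincide. Further progress requires more than the four limits.

\subsection{The best accuracy from complete trajectories}
Suppose now that we observe $n$ independent copies of $(S,Y)$. Split the untreated trajectory into a level and a shape:
\[
C=-Z_1,\qquad W=(Z_t-Z_1)_{t\le N},\qquad Z_t=W_t-C.
\]
Let $Q$ be the law of $W$. Let $f(c,w)>0$ be the density of $C$ given $W=w$, and let $\mu(c,w)=E\{Y(0)\mid C=c,W=w\}$. From here on we assume that, for some $L\ge1$ and every $w$,
\begin{equation}\label{eq:smooth}
\log f(\cdot,w)\ \text{ and }\ \mu(\cdot,w)\ \text{ are $L$-Lipschitz.}
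\end{equation}
In words, shifting a whole untreated trajectory slightly changes its likelihood and its prognosis only slightly. The shape is unrestricted. The condition on $f$ holds, for example, whenever the scores include an independent additive patient effect with a logistic, Laplace, or Student distribution.

We use a finite-window form of the movement bound:
\begin{equation}\label{eq:move}
P(G_h\,\triangle\,G_h^0)\le(\gamma+Lh)\,P(G_h),\qquad 0<h\le1.
\end{equation}
As $h\downarrow0$ it gives $(A_++A_-)/f_+\le\gamma$, when these limits exist. The value $\gamma=\infty$ means that feedback is unrestricted.

Fix the law of $Z$ and an error probability $\eta\in(0,1/2)$. Let $\Err_n(\gamma)$ be the infimum of the numbers $e$ for which some estimator satisfies $P(|\hat\tau-\tau|>e)\le\eta$ in every model that has this law of $Z$ and obeys \eqref{eq:smooth} and~\eqref{eq:move}. Thus $\Err_n(\gamma)$ is the best half-length of a fixed-length confidence interval. The estimator may depend on the law of $Z$.

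The answer depends on the \emph{records} of $W$. These are the first entry and every entry that exceeds all earlier ones. Denote their values by $0=\ell_1<\dots<\ell_R$, and put $\ell_0=-\infty$. Then $M^0=\ell_R-C$, and record $j$ triggers the alert exactly when $\ell_{j-1}<C\le\ell_j$.

Let $\F_j$ be generated by $W$ up to and including record $j$, or by all of $W$ if $R<j$. It does not reveal whether the stay continues after record $j$. On $\{R\ge j\}$ define
\[
E_j(X)=\frac{E_Q\{f(\ell_j,W)X\mid\F_j\}}{E_Q\{f(\ell_j,W)\mid\F_j\}}.
\]
This is the forecast for an untreated patient whose $j$th record lies exactly at the threshold. For $0<\theta\le1$, consider the recursion
\begin{equation}\label{eq:rec}
v_j=E_j(x_j),\qquad
x_j=\begin{cases}\theta,&R=j,\\ \{v_{j+1}-(\ell_{j+1}-\ell_j)\}_+,&R>j.\end{cases}
\end{equation}
Iteration from zero increases to a solution in $[0,\theta]$, and we use this solution. It is nondecreasing in $\theta$. The recursion describes a stopping problem. A player receives $\theta$ if the current record is the last. If a higher record appears, the player either quits or pays the increase to continue. Define
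\begin{equation}\label{eq:info}
\begin{gathered}
V=\sum_{j\le R}1\{\ell_{j-1}<C\le\ell_j\}\,\{v_j-(\ell_j-C)\}_+,\\
I(\theta)=E(V^2),\qquad \theta_n=\sup\{\theta\in(0,1]:nI(\theta)\le1\}.
\end{gathered}
\end{equation}
Since $\ell_j-C$ is the score that triggers the alert, $V$ is a triangular kernel in that score. Its bandwidth $v_j$ is specific to the patient. The bandwidth is large when the history predicts that the untreated score is near its peak.

\begin{proposition}[Minimax error]\label{prop:main}
There are constants $c_1,c_2>0$, depending only on $L$ and $\eta$, with the following property. For every law of $Z$ satisfying \eqref{eq:smooth}, every $n\ge1$, and every $\gamma\in[0,\infty]$,
\[
c_1\;\le\;\frac{\Err_n(\gamma)}{\min\bigl\{1,\ (nf_-)^{-1/3}+\min(\gamma,\theta_n)\bigr\}}\;\le\;c_2 .
\]
The lower bound remains true if the outcome is binary and $S$ is known to have the same law as $Z$.
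\end{proposition}
We prove this in Appendix~\ref{app:main}. The result has three implications. First, $(nf_-)^{-1/3}$ is the error without feedback, so the cost of feedback is $\min(\gamma,\theta_n)$. Second, when $\gamma\le\theta_n$, a maximum-score comparison that allows for bias of order $\gamma$ is already rate optimal. When $\gamma>\theta_n$, it is rate optimal to discard every score after the alert. No combination of the two gains more than a constant factor. Third, score diagnostics cannot remove the cost. \citet{hait2026} noted an example in which the slope of the density might reveal balanced feedback. The feedback in our lower bound preserves the entire joint law of the scores.

\section{Closed forms}
Let $C$ be independent of $W$, with a fixed density $f$ whose logarithm is $L$-Lipschitz. Let $\xi_1,\xi_2,\dots$ be independent steps with a fixed continuous symmetric law and unit variance. For an integer $T\ge2$, consider three models.
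\begin{enumerate}
\item[(a)] \emph{Random walk, fixed stay.} $W_t=T^{-1/2}(\xi_1+\dots+\xi_{t-1})$ and $N=T+1$.
\item[(b)] \emph{Random walk, geometric stay.} The walk is the same, and $N$ is independent of it and geometric on $\{1,2,\dots\}$ with mean $T$.
\item[(c)] \emph{Steady rise, geometric stay.} $W_t=(t-1)/T$, with $N$ as in (b).
\end{enumerate}
In each model the score moves by an amount of order one during the stay. A larger $T$ means more frequent monitoring.

\begin{proposition}[Frequent monitoring]\label{prop:closed}
In these models $\Err_n(\gamma)\asymp n^{-1/3}+\min(\gamma,\theta_n)$, where
\[
\theta_n\asymp
\begin{cases}
\min\{T^{1/6}n^{-1/3},\ n^{-1/4}\}&\text{in (a)},\\
\min\{(T/n)^{1/3},\ 1\}&\text{in (b)},\\
\min\{(T^2/n)^{1/3},\ 1\}&\text{in (c)}.
\end{cases}
\]
The implied constants do not depend on $n$, $T$, or $\gamma$.
\end{proposition}
The calculations are in Appendix~\ref{app:closed}. Taking $\gamma=\infty$ gives the following consequence.

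\begin{corollary}[Consistency]
Let $T$ vary with $n$, and let feedback be unrestricted. The minimax error tends to zero for every sequence $T$ in (a), exactly when $T=o(n)$ in (b), and exactly when $T=o(\sqrt n)$ in (c).
\end{corollary}
Without feedback, the rate is $n^{-1/3}$ in all three models for every $T$. Models (a) and (b) have the same score dynamics and almost the same mean stay. They differ in whether the end of the stay can be foreseen. In (a), a patient alerted near the end is known to be near the untreated peak. In (b), no history carries that information.

\section{A benchmark using two scores per patient}\label{sec:bench}
The estimator that attains $\theta_n$ uses the law of $Z$. We now give a procedure whose validity requires only the constant $L$. Fix $h>0$. Let $B_+$ be the event that the score triggering the alert lies in $[0,h)$. Let $B_-$ be the event that the highest score before any alert lies in $[-h,0)$. The second group includes patients who are alerted later, and a patient can belong to both groups. Put
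\[
p_1=E(Y;B_+),\quad p_2=E(Y;B_-),\quad p_3=P(B_-,D=0),\quad p_4=P(B_-).
\]
Let $\hat p_i$ be the corresponding sample means, and let
\[
J_i=\bigl\{p\in[0,1]:|\hat p_i-p|\le2\sqrt{p/(n\eta)}\bigr\}.
\]
Let $\mathcal C$ consist of all $t\in[-1,1]$ for which some $q_i\in J_i$ satisfy
\begin{equation}\label{eq:moment}
|q_1-q_2-tq_3|\le2(e^{Lh}-1)\,q_4 .
\end{equation}
Finally, let $r=E_Q\sum_{j\le R}f(\ell_j,W)$ be the intensity of records at the threshold. Then $\pi=f_-/r$ is the share of those records that would never be exceeded without treatment.

\begin{proposition}[Record comparison]\label{prop:bench}
Assume \eqref{eq:smooth}, with unrestricted feedback. Then $\tau=\lim_{h\downarrow0}(p_1-p_2)/p_3$, and $P(\tau\in\mathcal C)\ge1-\eta$ for all $n$ and $h$. If $h=(nr)^{-1/3}\le1$, then with probability at least $1-\eta$ the set contains $\tau$ and has diameter at most $c_3(nf_-\pi^2)^{-1/3}$. For every $n$,
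\[
\theta_n\le c_4\,(nf_-\pi^2)^{-1/3}.
\]
The constants $c_3$ and $c_4$ depend only on $L$ and $\eta$.
\end{proposition}
Appendix~\ref{app:bench} gives the argument. The key fact is that lowering every untreated score by $h$ turns $B_+$ exactly into $B_-$, however large $h$ is relative to the steps of the score.

We have $\pi=T^{-1/2}$ in model (b) and $\pi=1/T$ in model (c). The set is therefore rate optimal under unrestricted feedback in both. The initial-score fuzzy RD of \citet{hait2026} has first stage $\pi$ in these models. Its usual error bound, $n^{-1/3}/\pi$, is larger by the factor $\pi^{-1/3}$. Since $r\le LE(N)/2$, model (c) is also the worst case among processes with $E(N)\le T$ and $f_-$ bounded away from zero.

\begin{remark}
The coverage statement does not need a constant effect. If $E\{Y(1)\mid C=c,W\}$ is $L$-Lipschitz in $c$, the same proof shows that $\mathcal C$ covers $E\{Y(1)-Y(0)\mid-h\le M<0\}$.
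\end{remark}

\section{Discussion}
Our results suggest two practical steps. First, an evaluation should keep the score that triggered the alert and the highest score before it. Together with the outcome, these two numbers identify the effect under any feedback. Stopping the maximum at the alert is not a substitute. That rule is the case $S=H$ of Proposition~\ref{prop:comp}, so it has its own composition term.

Second, analysts can report the share of patients in $B_-$ who are never alerted. For a narrow window this share estimates $\pi$. In the Lipschitz rate, feedback at worst multiplies the effective sample size by a factor of order $\pi^2$. Models (b) and (c) show that a loss of this order can be unavoidable.

The study has several limitations. Proposition~\ref{prop:main} gives rates and not exact constants. Its upper bound treats the law of $Z$ as known, and we have not shown that $\theta_n$ is attainable for every unknown law. We treat Lipschitz smoothness only. Condition~\eqref{eq:smooth} excludes levels with bounded support or Gaussian tails, although Propositions~\ref{prop:comp} and~\ref{prop:sharp} do not use it. Like \citet{hait2026}, we assume that the time of treatment does not change its effect. We report no simulations or clinical data.

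\section{Conclusion}
Feedback does more than bias the maximum-score comparison. It limits what any analysis of the scores can learn. The cost is the smaller of two quantities: the movement that feedback causes at the boundary, and a stopping-problem measure of how hard the untreated peak is to foresee. When the peak cannot be foreseen, frequent monitoring can make the second quantity large. A credible bound on feedback is then necessary for a precise evaluation.

\appendix
\section{Proofs}
\subsection{Proposition~\ref{prop:comp}}\label{app:comp}
Below the cutoff, $M=M^0$ and $Y=Y(0)$. Continuity therefore gives $P(G_h^0)/h\to f_-$ and $E\{Y(0);G_h^0\}/h\to f_-\mu_-$. Everyone in $G_h$ is treated, so $E\{Y(0);G_h\}=E(Y-\tau;G_h)$. Integrate $1$ and $Y(0)$ against $1_{G_h}-1_{G_h^0}=1_{G_h\setminus G_h^0}-1_{G_h^0\setminus G_h}$, divide by $h$, and take limits. This gives $f_+-f_-=A_+-A_-$ and, for every real $c$,
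\begin{equation}\label{eq:balance}
f_+(\mu_+-\tau-c)-f_-(\mu_--c)=A_+(m_+-c)-A_-(m_--c).
\end{equation}
Take $c=\mu_-$ to obtain the formula. The events $\{M\ge0\}$ and $\{M^0\ge0\}$ coincide. Hence $M\le M^0$ implies $G_h^0\subseteq G_h$, and $M\ge M^0$ implies the reverse inclusion.

\subsection{Proposition~\ref{prop:sharp}}\label{app:sharp}
Suppose a model with $\tau=t$ exists. Treated risks lie in $[0,1]$, so $E\{Y(0)\mid Z,S\}\in[a_t,b_t]$. The numbers $\mu_-$, $\mu_+-t$, and $m_\pm$ (when $A_\pm>0$) are limits of averages of this variable. They lie in the same interval. Equation~\eqref{eq:balance} with $c=c_t$ gives the displayed inequality. Also $|f_+-f_-|\le A_++A_-\le\gamma f_+$.

Conversely, suppose the conditions hold, and put $w=(b_t-a_t)/2$. Write $\mu_-=c_t+wy_-$ and $\mu_+-t=c_t+wy_+$ with $y_\pm\in[-1,1]$, taking $y_\pm=0$ if $w=0$. Use two patient types $i=\pm1$, with untreated risk $c_t+iw$ and treated risk $c_t+iw+t$. Put $d^i_\pm=f_\pm(1+iy_\pm)/2$. For a small $\epsilon\in(0,1)$, give each type three groups, with independent uniform scores on the stated intervals.
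\begin{enumerate}
\item Mass $2\epsilon\min(d^i_-,d^i_+)$ has $Z_1\in(-2,-1)$, $Z_2\in(-\epsilon,\epsilon)$, and $K=0$.
\item Mass $2\epsilon(d^i_+-d^i_-)_+$ has $Z_1\in(-\epsilon,\epsilon)$, $Z_2\in(1,2)$, and $K=3$.
\item Mass $2\epsilon(d^i_--d^i_+)_+$ has $Z_1\in(-\epsilon,\epsilon)$, $Z_2\in(-2,-1)$, and $K=-3$.
\end{enumerate}
The remaining mass has type $1$ and both scores in $(-2,-1)$. Near zero, the recorded maximum of the first group falls on both sides, that of the second only on the right, and that of the third only on the left. Type $i$ thus has boundary densities $d^i_\pm$, which reproduces the four limits. Near zero, $M^0$ comes from the first and third groups and has constant density and untreated mean. Finally,
\[
A_++A_-=\sum_{i=\pm1}|d^i_+-d^i_-|=\max\{|f_+-f_-|,\ |f_+y_+-f_-y_-|\}\le\gamma f_+ .
\]

\subsection{Proposition~\ref{prop:main}}\label{app:main}
We regard functions of $Z$ as functions of $(c,w)$. A prime denotes the almost-everywhere derivative in $c$. Put $s=(\log f)'$, so $|s|\le L$. Integrating $f(c+x,w)\ge f(c,w)e^{-L|x|}$ over $x$ shows that $f\le L/2$. The density of $M^0$ at $m$ is $E_Qf(\ell_R-m,W)$. It lies between $e^{-L|m|}f_-$ and $e^{L|m|}f_-$.

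If $|\phi|\le1$ and $\phi$ is $L$-Lipschitz in $c$, then $|(f\phi)'|\le2Lf$. Hence $|(f\phi)(c\pm h,w)-(f\phi)(c,w)|\le2(e^{Lh}-1)f(c,w)$. If an event $\tilde B$ is obtained from $B$ by shifting $c$ by $\pm h$, it follows that
\begin{equation}\label{eq:shift}
|E(\phi;\tilde B)-E(\phi;B)|\le2(e^{Lh}-1)P(B).
\end{equation}

Call a function \emph{observable} if it is a measurable function of the history $H(c,w)$. Both $D$ and $V$ are observable. We use two facts.
\begin{enumerate}
\item[(O1)] If $\varphi$ is observable and $c$ is fixed, then $\varphi(c,W)1\{R\ge j,\ \ell_j\ge c\}$ is $\F_j$-measurable. On that event the alert comes no later than record $j$.
\item[(O2)] $H(c,w)$ determines $c$, and it determines $H(u,w)$ for every $u\le c$. Raising all scores cannot delay the alert.
\end{enumerate}

\paragraph{Step 1: a smooth function that imitates treatment.}
This step adapts the compensator and resolvent constructions of martingale theory. Fix $\theta\in(0,1]$ and put $U=\theta D-V\in[0,\theta]$. Define
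\[
k=(2L-s)U+1\{V>0\},\qquad
g(c,w)=\frac1{f(c,w)}\int_c^\infty e^{-2L(u-c)}k(u,w)f(u,w)\,du .
\]
Since $0\le k\le4L$ and $f(u,w)\le e^{L(u-c)}f(c,w)$, we have $0\le g\le4$. Differentiation gives
\begin{equation}\label{eq:gprime}
g'+sg=2Lg-k.
\end{equation}
So $g$ is $12L$-Lipschitz in $c$. It vanishes for $c\ge\ell_R$, and hence $g\le12L(M^0)_+$. We claim that
\begin{equation}\label{eq:proj}
E(g\mid H)=U .
\end{equation}

Fix $c$ and $w$, and consider $u\mapsto e^{-2L(u-c)}f(u,w)U(u,w)$ on $[c,\infty)$. This function is left-continuous and vanishes beyond $\ell_R$. Between records $U'=-1\{V>0\}$, so its derivative there is $-e^{-2L(u-c)}fk$. At a record, $U(\ell_j,w)=\theta-v_j$ and $U(\ell_j+,w)=\theta-x_j$, in both cases of~\eqref{eq:rec}. Adding the continuous change and the jumps gives
\[
f(c,w)\{g(c,w)-U(c,w)\}=\sum_{j\le R:\ \ell_j\ge c}e^{-2L(\ell_j-c)}f(\ell_j,w)(v_j-x_j).
\]
Multiply by a bounded observable $\varphi(c,w)$ and integrate over $Q$. Each term has mean zero by (O1) and $v_j=E_j(x_j)$. The sum and the expectation can be exchanged because $f\le L/2$ and $E(R)<\infty$. Integrating over $c$ gives $E\{\varphi(g-U)\}=0$, which is~\eqref{eq:proj}.

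\paragraph{Step 2: the lower bound.}
We use Le Cam's two-point method \citep[Chapter~2]{tsybakov2009}. In the null model, $S=Z$ and $Y(0)=Y(1)$ is a fair coin independent of $Z$. Let $0<\epsilon\le1/48$. We build two alternatives with binary outcomes, each with $\tau=\epsilon\theta$.

For the first, take $\theta=\min\{1,(nf_-)^{-1/3}\}$, $S=Z$, and
\[
P\{Y(d)=1\mid Z\}=\tfrac12-\epsilon\min\{\theta,(M^0)_+\}+\epsilon\theta d .
\]
This model obeys \eqref{eq:smooth} and~\eqref{eq:move}, and $P(Y=1\mid S)=\frac12+\epsilon D(\theta-M^0)_+$. The $\chi^2$ divergence of one observation from the null is
\[
4\epsilon^2E\{D(\theta-M^0)_+^2\}\le\tfrac43\epsilon^2e^Lf_-\theta^3\le2e^L\epsilon^2/n.
\]

For the second, suppose $\gamma>0$ and take $\theta=\frac12\min(\gamma,\theta_n)$. Then $nI(\theta)\le1$ by monotonicity. Draw a latent type $F\in\{-1,1\}$ with $P(F=i\mid Z)=(1-4i\epsilon g)/2$. By~\eqref{eq:proj}, $P(F=i\mid H)=(1-4i\epsilon U)/2$. Let $P_H$ be the conditional law of $Z$ given $H$. Given $H$ and $F=i$, the trajectory $Z$ has $P_H$-density
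\[
\rho_i=\frac{1-4i\epsilon g}{1-4i\epsilon U}.
\]
Define the feedback by a maximal coupling. Keep $S=Z$ with probability $\min\{1,1/\rho_F(Z)\}$. Otherwise draw $S$ from the law proportional to $(1-\rho_F)_+\,dP_H$. Given $H$ and $F=i$, the discarded trajectory has sub-density $(\rho_i-1)_+$ and its replacement has sub-density $(1-\rho_i)_+$, since these have equal mass. So $S$ has density $\min(\rho_i,1)+(1-\rho_i)_+=1$. Therefore $S$ has history $H$, has the same law as $Z$, and is independent of $F$ given $H$. Now set
\[
P\{Y(d)=1\mid Z,S,F\}=\tfrac12+F/4+\epsilon\theta d .
\]
The conditional mean effect is $\epsilon\theta$, and $\mu=\frac12-\epsilon g$ is $L$-Lipschitz.

We check~\eqref{eq:move}. The event $G_h\triangle G_h^0$ requires a replacement in which the discarded or the new trajectory has its maximum in $[0,h)$. Hence
\begin{align*}
P(G_h\triangle G_h^0)&\le\sum_{i=\pm1}E\{P(F=i\mid H)\,|\rho_i-1|;G_h^0\}=4\epsilon E(|g-U|;G_h^0)\\
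&\le4\epsilon(12Lh+\theta)P(G_h^0)\le(\gamma+Lh)P(G_h),
\end{align*}
because $P(G_h)=P(G_h^0)$. In this model,
\[
P(Y=1\mid S)=\tfrac12+E(F\mid H)/4+\epsilon\theta D=\tfrac12+\epsilon V.
\]
The $\chi^2$ divergence from the null is $4\epsilon^2I(\theta)\le2e^L\epsilon^2/n$.

For either alternative, the total variation distance between the laws of the samples is at most $\frac12\{\exp(2e^L\epsilon^2)-1\}^{1/2}$. Choose $\epsilon$, depending only on $L$ and $\eta$, to make this less than $1-2\eta$. Suppose an estimator achieved an error $e<\epsilon\theta/2$. The event $\{|\hat\tau|\le e\}$ would have probability at least $1-\eta$ under the null and at most $\eta$ under the alternative, which is impossible. Thus $\Err_n(\gamma)\ge\epsilon\theta/2$ for both choices of $\theta$. Averaging the two inequalities proves the lower bound.

\paragraph{Step 3: an estimator with error of order $\theta_n$.}
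If $\theta_n>1/(16L)$, use $\hat\tau=0$. Otherwise take $\theta=2\theta_n$ and write $I=I(\theta)$. Then $L\theta\le1/8$ and $nI>1$. For each $w$, solve
\[
\Psi'=V-\sqrt{\Psi},\qquad \Psi(c,w)=0\ \text{ for }c\le-\theta,
\]
and put $\psi=V-\sqrt\Psi$. This choice was suggested by trading rules with quadratic costs \citep{garleanu2013}. The function $V(\cdot,w)$ is piecewise continuous and vanishes outside $[-\theta,\ell_R]$. Reading $\sqrt\Psi$ as zero for $\Psi<0$, the right side is continuous and nonincreasing in $\Psi$. So a unique forward solution exists, and it depends continuously on $V(\cdot,w)$ in $L^1$.

Comparison with constants gives $0\le\Psi\le\theta^2$. Beyond $\ell_R$, $\sqrt\Psi$ falls at rate $1/2$ until it reaches zero. Thus $\Psi(\cdot,w)$ has compact support. By (O2), $\Psi$ and $\psi$ are observable. For any bounded $\phi$ that is uniformly Lipschitz in $c$, integration by parts gives
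\begin{equation}\label{eq:parts}
E(\psi\phi)=-E\{\Psi(\phi'+s\phi)\}.
\end{equation}

We first bound the size of the weights. The integral of $(\Psi^{3/2}f)'$ over $c$ is zero. Hence
\[
E(\Psi)=E(V\sqrt\Psi)+\tfrac23E(s\Psi^{3/2})\le\sqrt{I\,E(\Psi)}+\tfrac1{12}E(\Psi).
\]
So $E(\Psi)\le2I$ and $E(\psi^2)\le E(V^2)+E(\Psi)\le3I$.

We next bound the first stage. Use \eqref{eq:proj}, \eqref{eq:parts}, \eqref{eq:gprime}, and then \eqref{eq:proj} again:
\[
E(\psi U)=E(\psi g)=E\{\Psi(k-2Lg)\}=E\{\Psi(k-2LU)\}=E(\Psi;V>0)-E(s\Psi U).
\]
Since $\theta D=V+U$ and $V^2-V\sqrt\Psi+\Psi\ge\frac34V^2$,
\[
\theta E(\psi D)=E(V^2-V\sqrt\Psi+\Psi;V>0)-E(s\Psi U)\ge\tfrac34I-2L\theta I\ge I/2 .
\]

Finally, $E(Y\mid Z)=\mu+\tau D$, so \eqref{eq:parts} gives
\[
|E\{\psi(Y-\tau D)\}|=|E(\psi\mu)|\le2LE(\Psi)\le4LI .
\]
The estimator $\hat\tau=\sum_{i=1}^n\psi_iY_i/\{nE(\psi D)\}$ therefore has absolute bias at most $8L\theta$. Its variance is at most $12\theta^2/(nI)\le12\theta^2$. By Chebyshev's inequality, $\Err_n(\gamma)$ is at most a constant times $\theta_n$ for every $\gamma$.

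\paragraph{Step 4: an estimator with error of order $(nf_-)^{-1/3}+\gamma$.}
Put $h=(nf_-)^{-1/3}$. If $\gamma+Lh>1/2$, use $\hat\tau=0$. Otherwise let $\hat\tau$ be the sample mean of $Y$ on $G_h$ minus its sample mean on $\{-h\le M<0\}$. An empty mean is zero.

Let $\bar\mu=E(Y\mid-h\le M<0)$. Inequality~\eqref{eq:shift} with $\phi=\mu-\bar\mu$ gives
\[
|E\{Y(0)-\bar\mu;G_h^0\}|\le2(e^{Lh}-1)P(G_h^0).
\]
By~\eqref{eq:move}, replacing $G_h^0$ by $G_h$ changes the expectation by at most $(\gamma+Lh)P(G_h)$. Also $P(G_h^0)\le\frac32P(G_h)$. Hence
\[
|E(Y\mid G_h)-\bar\mu-\tau|\le\gamma+Lh+3(e^{Lh}-1).
\]
Each window has probability $p\ge\frac23e^{-L}f_-h$. Given that it contains $m\ge0$ observations, its sample mean has mean squared error at most $1/(m+1)$. The binomial average of this bound is at most $1/(np)\le\frac32e^Lh^2$. Markov's inequality gives an error of order $h+\gamma$. Taking the best of Steps 3 and 4 and the estimator $\hat\tau=0$ proves the upper bound.

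\subsection{Proposition~\ref{prop:closed}}\label{app:closed}
Write $X_i=\xi_1+\dots+\xi_i$, $X_0=0$, and $\nu=\min\{i:X_i>0\}$. We use two classical facts. Sparre Andersen's theorem for continuous symmetric steps \citep[Section~XII.7]{feller1971} gives
\[
u_k:=P(\nu>k)=\binom{2k}{k}4^{-k},\qquad \sum_{k\ge0}u_kz^k=(1-z)^{-1/2}.
\]
The sequence $u_k$ decreases, $u_k\asymp(k+1)^{-1/2}$, $u_k\le k^{-1/2}$, and $\sum_{i<k}u_i=2ku_k$. By time reversal and symmetry, $X_k$ is a record with probability $u_k$. The Kac--Spitzer formula \citep{spitzer1956} gives
\[
\beta_k:=E\max_{0\le i\le k}X_i=\sum_{i=1}^kE\{(X_i)_+\}/i,
\]
and the $i$th term is at most $i^{-1/2}$. In particular, $\beta_k\le2\sqrt k$.

In all three models $E(\ell_R)\le2$. By Jensen's inequality, $f(0)e^{-2L}\le f_-\le L/2$. Proposition~\ref{prop:main} then gives the formula for $\Err_n(\gamma)$. By independence, $E_j$ is ordinary conditional expectation given $\F_j$. Integrating over $c$ in~\eqref{eq:info} shows that a record with bandwidth $v$ contributes at most $Lv^3/6$ to $E(V^2\mid W)$. Put $\delta=T^{-1/2}$. Fix $a_0\in(0,1]$, $a_1<\infty$, and $q>0$ with $P(a_0\le\xi_1\le a_1)\ge2q$. In model (c), take $a_0=1$ and $q=1/2$.

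\paragraph{Models (b) and (c).}
The stay is memoryless. Given $\F_j$, record $j$ is therefore the last with a constant probability $p$. In (b), $p=\sum_kT^{-1}(1-1/T)^ku_k=T^{-1/2}$. In (c), $p=1/T$. Hence $E(R)=1/p$ and $f_-=E\sum_jf(\ell_j)1\{R=j\}=pr$, so $\pi=p$. Proposition~\ref{prop:bench}, whose proof does not use the present result, gives $\theta_n\lesssim\min\{1,(np^2)^{-1/3}\}$.

For the reverse bound, let $\theta\le a_0q$. Given $\F_j$, with probability at least $q$ there is a next assessment and it raises the record by at least $a_0p$. If $v_{j+1}\le\theta p/q\le a_0p$, then $x_j=0$ on this event. So
\[
E_j(x_j)\le\theta p+(1-q)\theta p/q=\theta p/q.
\]
Every iterate of~\eqref{eq:rec} thus obeys the bound $\theta p/q$, and so does the limit. It follows that $I(\theta)\lesssim p^2\theta^3$ and $\theta_n\gtrsim\min\{1,(np^2)^{-1/3}\}$.

\paragraph{Model (a), upper bound on $I$.}
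It suffices to show that $I(\theta)\asymp\theta^3(\delta+\theta)$ on $(0,1]$. A record with $k$ steps remaining has bandwidth $y(k)$, where $y(0)=\theta$ and
\begin{equation}\label{eq:walk}
y(k)=\theta u_k+E\bigl[\{y(k-\nu)-\delta X_\nu\}_+;\nu\le k\bigr].
\end{equation}
For a sequence $x$, put $\mathcal Dx(k)=x(k)-E\{x(k-\nu);\nu\le k\}$. Since $E(z^\nu)=1-\sqrt{1-z}$, this operator multiplies generating functions by $\sqrt{1-z}$. So $\mathcal Du(k)=0$ for $k\ge1$, and $\mathcal Dx(k)=\sum_{i=0}^ku_{k-i}\{x(i)-x(i-1)\}$ with $x(-1)=0$. Define
\[
m=\bigl\lceil\{6\theta/(qa_0\delta)\}^2\bigr\rceil,\qquad \omega(k)=2(1-k/m)_+,\qquad \bar y(k)=\theta\{\omega(k)+3u_k/q\}.
\]
Then $\mathcal D\omega(k)=2u_k-(2/m)\sum_{i=1}^{\min(k,m)}u_{k-i}$. For $k\le m$ this equals $2u_k(1-2k/m)$. For $k>m$, the average of $u_{k-m},\dots,u_{k-1}$ is at most the average of $u_0,\dots,u_{k-1}$, which is $2u_k$. Thus $\mathcal D\omega(k)\ge u_k$ for $k\le m/4$, and $\mathcal D\omega(k)\ge-2u_k$ for all $k$.

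We show by induction that $y\le\bar y$. This holds at $k=0$. Let $k\ge1$. On $\{\xi_1\ge a_0\}$ we have $\nu=1$ and $X_\nu\ge a_0$. So \eqref{eq:walk} and the induction hypothesis give
\[
y(k)\le\bar y(k)+\theta u_k-\theta\,\mathcal D\omega(k)-q\min\{\bar y(k-1),a_0\delta\}.
\]
If $k\le m/4$, the right side is at most $\bar y(k)$. If $k>m/4$, the same holds because $q\bar y(k-1)\ge3\theta u_k$ and $qa_0\delta\ge6\theta/\sqrt m\ge3\theta u_k$.

Hence $y(k)\le3\theta u_k/q$ for $k\ge m$. This inequality also holds at $k=0$. Records with these values of $k$ contribute to $I(\theta)$ at most a constant times
\[
\theta^3\sum_{k=0}^Tu_k^3u_{T-k}\lesssim\theta^3\delta,
\]
as one sees by splitting the sum at $T/2$. Records with $1\le k<m$ exist only if $m\ge2$, and then $m\lesssim\theta^2T$. They contribute at most $\theta^2$ times the probability of an alert with fewer than $m$ steps remaining. For $m\le T$, this probability is at most $(L/2)\delta(\beta_T-\beta_{T-m})\le Lm/T$. For $m>T$, the bound $Lm/T$ is trivial. So $I(\theta)\lesssim\theta^3\delta+\theta^4$.

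\paragraph{Model (a), lower bound on $I$.}
Drop the positive part in~\eqref{eq:walk}. Since $\beta_k=E(X_\nu+\beta_{k-\nu};\nu\le k)$, induction gives $y(k)\ge\theta-\delta\beta_k$. Hence $y(k)\ge\theta/2$ for $0\le k\le\theta^2T/16$.

Fix such a $k$ and put $i=T-k-1\ge0$. Time reversal, symmetry, and Wald's second identity give
\[
E(X_i^2;X_i\text{ is a record})=E(X_i^2;\nu>i)\le E\min(\nu,i)=2iu_i .
\]
By Markov's inequality, with probability at least $u_i/2\gtrsim\delta$ the value $X_i$ is a record and is at most $2\sqrt T$. Independently, $a_0\le\xi_{i+1}\le a_1$ with probability at least $q$. When both events occur, the next step is a record with $k$ steps remaining. It triggers the alert, with $V\ge\theta/4$, for all $c$ in an interval of length $\min(a_0\delta,\theta/4)$. This interval lies in $[0,2+a_1]$, where $f$ is bounded below. Alerts at different steps are disjoint events, so summing over $k$ gives
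\[
I(\theta)\gtrsim(1+\theta^2T)\,\theta^2\delta\min(\delta,\theta)\gtrsim\theta^3(\delta+\theta).
\]

\subsection{Proposition~\ref{prop:bench}}\label{app:bench}
The event $B_+$ says that some record of $Z$ lies in $[0,h)$. The event $B_-$ says that some record of $Z$ lies in $[-h,0)$. They are shifts of each other. Write $\mu_1=E\{Y(1)\mid C,W\}=\mu+\tau$. Everyone in $B_+$ is treated, so $p_1=E(\mu_1;B_+)$. Also $p_2=E(\mu_1;B_-)-\tau p_3$. By~\eqref{eq:shift}, inequality~\eqref{eq:moment} holds at $t=\tau$ and $q_i=p_i$.

A union bound over records gives $p_i\le e^{Lh}rh$ for every $i$. Moreover, $p_3=P(-h\le M^0<0)\ge e^{-Lh}f_-h$. Dividing \eqref{eq:moment} by $p_3$ and letting $h\downarrow0$ gives the formula for $\tau$.

Each $\hat p_i$ averages variables in $[0,1]$, so its variance is at most $p_i/n$. By Chebyshev's inequality and a union bound, $p_i\in J_i$ for all four $i$ with probability at least $1-\eta$. On this event, $\tau\in\mathcal C$.

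Stay on this event, and put $\kappa=2/\sqrt{n\eta}$. Any $q_i\in J_i$ satisfies $|q_i-p_i|\le\kappa(\sqrt{q_i}+\sqrt{p_i})$. So $|\sqrt{q_i}-\sqrt{p_i}|\le\kappa$ and $|q_i-p_i|\le2\kappa\sqrt{p_i}+\kappa^2$. If $h=(nr)^{-1/3}\le1$, then $1/n=rh^3$, and this bound is at most a constant times $rh^2$. For $t\in\mathcal C$, subtract the two instances of~\eqref{eq:moment}:
\[
|t-\tau|\,p_3\le\sum_{i=1}^3|q_i-p_i|+2(e^{Lh}-1)(p_4+q_4)\lesssim rh^2 .
\]
Hence $|t-\tau|\lesssim h/\pi=(nf_-\pi^2)^{-1/3}$, which bounds the diameter.

The smallest point of $\mathcal C$, or zero if the set is empty, is then an estimator with this error. Proposition~\ref{prop:main} gives $c_1\theta_n\le\Err_n(\infty)\lesssim(nf_-\pi^2)^{-1/3}$. If instead $nr<1$, then $nf_-\pi^2=nr\pi^3<1$, and the bound follows from $\theta_n\le1$.

\end{document}
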